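# Computational Analysis for the All-Tuples Contrastive Risk: More Negatives Make It Cheaper

Claude

*Autonomous unpublished manuscript*

## Abstract

In supervised contrastive learning from $N$ labeled points, the natural empirical risk averages the loss over every valid tuple of an anchor, a positive and $k$ negatives. The number of tuples is exponential in $k$, so this U-statistic is usually replaced by a sub-sample. We determine what it costs to compute. For the logistic loss and every $k$, the risk and its gradient can be computed to high accuracy in nearly quadratic time. Beyond this, more negatives make the problem *easier*. In logarithmic dimension and at inverse-polynomial accuracy, time $N^{1+o(1)}$ suffices when the inverse temperature is $o(\ln(k+1))$. When it is $\Omega(\ln(k+1))$, essentially quadratic time is necessary under the Orthogonal Vectors conjecture. For data split between two machines, the same threshold holds unconditionally, and we find the exponent of the communication cost up to constant factors. The hinge loss has no such threshold.

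## 1. Introduction

Contrastive Representation Learning (CRL) trains a map $f:\mathcal X\to\mathbb R^d$ on tuples $(x,x^+,x_1^-,\dots,x_k^-)$. The standard objective is the logistic loss (Sohn, 2016; Arora et al., 2019):

$$
\ell(\mathbf v)=\ln\Big(1+\sum_{i=1}^k e^{-v_i}\Big),\qquad v_i=f(x)^\top\big[f(x^+)-f(x_i^-)\big].
$$

Hieu & Ledent (2025) study tuples assembled from a fixed pool of $N$ labeled points. Their central object is the U-statistic $\mathcal U_N(f)$, which uses all valid tuples. A class with $N_c^+$ members contributes $2\binom{N_c^+}{2}\binom{N-N_c^+}{k}$ of them. Because of this count, they turn to $M$ randomly drawn tuples, at an additional error of order $M^{-1/2}$.

The number of terms in a sum is only an upper bound on its cost. We therefore ask: **how does the cost of computing $\mathcal U_N(f)$ depend on the number of negatives?**

Let $\beta$ bound $\|f(x)\|_2^2$. For normalized embeddings, $\beta$ is the inverse temperature. Our contributions are the following.

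1. **A nearly quadratic algorithm for every $k$:** The risk and its gradient can be computed deterministically, with a cost bound that is independent of $k$ and polylogarithmic in the inverse error (Theorem 5.1).
2. **An almost linear algorithm for many negatives:** In dimension $O(\ln N)$, the time falls to $N^{1+o(1)}$ when $\beta=o(\ln(k+1))$ (Theorem 5.2).
3. **Matching lower bounds:** This condition on $\beta$ is sharp, conditionally for running time (Theorem 5.3) and unconditionally for communication (Theorem 5.4).
4. **A separation between the two common losses:** The hinge risk is quadratically hard for every $k\ge2$, even when $\beta=1/N$ (Theorem 5.5).

In particular, at a fixed temperature the logistic risk is quadratically hard for each fixed $k$. It becomes computable in almost linear time as soon as $k\to\infty$, however slowly.

## 2. Related Work

**U-statistics in CRL:** Hieu & Ledent (2025) bound the deviation of $\mathcal U_N$ from the population risk. Hieu & Ledent (2026) remove the dependence on the rarest class. Tuple sub-sampling is an instance of incomplete U-statistics (Blom, 1976; Clémençon et al., 2016), and Davy et al. (2026) study sampling designs for pairwise losses. Wang & Isola (2020) identify the limit of the logistic risk as $k\to\infty$. That limit leaves an error polynomial in $1/k$, whereas our error is prescribed independently of $k$.

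**Averages over all subsets:** The average maximum over $k$-subsets can be found by sorting, as in the best-of-$k$ estimator of Nakano et al. (2021). The closest work we know on log-sum-exp is Burroni et al. (2023), in variational inference. They approximate the complete U-statistic by sampling, or by sorting-based bounds with additive error at most $\ln k$. Lemmas B.1 and B.2 compute that statistic to any accuracy, in nearly linear time for bounded log-weights.

These lemmas combine three classical devices:

- the Laplace representation of the logarithm (see Merhav & Sason, 2020);
- its discretization by exponential sums (Beylkin & Monzón, 2010);
- sampling without replacement viewed as conditioned Bernoulli sampling (Erdős & Rényi, 1959).

**Complexity of kernel sums:** Fast summation through polynomial expansions goes back at least to Greengard & Strain (1991). Backurs et al. (2017) prove quadratic hardness for kernel methods. Alman et al. (2020) relate hardness to polynomial approximability, and recover counts of pairs from rescaled kernel sums. We use both ideas.

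For Gaussian kernel sums (Aggarwal & Alman, 2022) and attention (Alman & Song, 2023), the threshold lies at exponents of order $\ln N$. Those results concern pairwise kernels. Our kernel has $k+2$ arguments, and its threshold moves with $k$ across the whole range from $1$ to $\ln N$.

## 3. Problem Formulation

### 3.1. Problem Set-up

We are given $N\ge3$ labeled embeddings $\mathbf z_a=f(x_a)\in\mathbb R^d$ with $\|\mathbf z_a\|_2^2\le\beta$, where $1/N\le\beta\le N$. The *scores* are $s_{ab}=\mathbf z_a^\top\mathbf z_b\in[-\beta,\beta]$.

Let $\mathcal P_a$ be the set of other points in the class of $a$, and $\mathcal N_a$ the set of points outside that class. Call $a$ *active* if $|\mathcal P_a|\ge1$ and $|\mathcal N_a|\ge k$. Grouping tuples by their anchor, the U-statistic of Hieu & Ledent (2025) is

$$
\mathcal U_N(f)=\frac1N\sum_{a\text{ active}}U_a,\qquad U_a=\mathbb E\,\ell\big(\{s_{ab_0}-s_{ab}\}_{b\in T}\big).\tag{1}
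$$

Here $b_0$ is uniform in $\mathcal P_a$, and $T$ is an independent uniform $k$-subset of $\mathcal N_a$. The loss is logistic unless stated otherwise.

### 3.2. A Computational Framework

An *$\epsilon$-evaluation* returns a number within $\epsilon\in(0,1/2)$ of (1). Gradients are taken with respect to $(\mathbf z_1,\dots,\mathbf z_N)$, with error measured in Euclidean norm. We write $\mathrm{EVAL}(c)$ for $\epsilon$-evaluation with $d\le c\ln N$ and $\epsilon=N^{-c}$. This is the regime studied for attention by Alman & Song (2023).

An *operation* is an arithmetic step, comparison, exponential or logarithm. *Time* refers to a random-access machine with finite precision. For *communication*, the labeled embeddings are divided between two machines, and we count the bits exchanged in the worst case. Our lower bounds allow randomization with success probability $2/3$.

## 4. Proof Strategy

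### 4.1. Removing the Sum over Subsets

We approximate the logarithm by a short sum of exponentials, so that the loss factors over the members of a tuple. Next, we include each negative independently with probability $k/|\mathcal N_a|$ and use Fourier inversion to enforce $|T|=k$. Only logarithmically many frequencies matter. Hence $U_a$ is close to a short sum of products with one factor per negative.

### 4.2. Removing the Sum over Pairs

As a function of a single score $s$, the loss is singular where $e^s$ cancels the sum of the other $k$ exponentials. More negatives push this singularity away from the origin. We make this intuition precise for the factors above and their logarithms. As a result, $U_a$ is determined to high accuracy by a few power sums of the scores, and these can be computed for all anchors together.

### 4.3. Counting Orthogonal Pairs with the Risk

Conversely, suitable instances of (1) reveal sums of $\ln(1+ue^s)$ with $u\approx1/k$. A rational approximation extracts sums of $e^{js}$ from them, amplifying errors by about $(2k)^j$. Inverse-polynomial accuracy thus gives access to exponents of size $\beta\ln N/\ln(k+1)$. Once this is of order $\ln N$, we can count orthogonal pairs.

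## 5. Main Results

**Notations and Settings:** For a large absolute constant $C_0$, let

$$
\Lambda=\lceil C_0\ln(N/\epsilon)\rceil,\qquad \lambda=\frac{\ln(k+1)}{\beta},\qquad \vartheta=\frac{\ln\ln\lambda}{\ln\lambda}\quad(\text{for }\lambda\ge16).
$$

**Table 1.** Cost of $\mathrm{EVAL}(c)$ for $\beta\le N^{o(1)}$. Lower bounds take $c$ sufficiently large, and those on time are conditional. Communication is for two classes.

| Loss | Regime | Time | Communication |
|---|---|---|---|
| Logistic | $\lambda=O(1)$ | $N^{2+o(1)}$, not $N^{2-\delta}$ | $\Omega(N/\ln^3N)$ |
| Logistic | $\lambda\to\infty$ | $N^{1+O(\vartheta)}=N^{1+o(1)}$ | $N^{O(\vartheta)}$, and $N^{\Theta(\vartheta)}$ if $\beta\ge1$ |
| Hinge | $k\ge2$ | $N^{2+o(1)}$, not $N^{2-\delta}$ | not studied |

### 5.1. Algorithms for the All-Tuples Risk

**Theorem 5.1 (cf. Appendix B).** *For every $k$ and every labeling, a deterministic algorithm computes $\mathcal U_N(f)$ and its gradient within $\epsilon$ using*

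$$
O\big(N^2\,[\,d+(\beta+\Lambda)\Lambda^2\,]\big)
$$

*operations.*

The algorithm evaluates an explicit smooth objective that is within $\epsilon$ of $\mathcal U_N(f)$ for all $f$ obeying the norm bound. Excess risk bounds derived from uniform deviations of $\mathcal U_N$ therefore hold for its minimizer with an extra $2\epsilon$, and no sub-sampling term. For comparison, the synthetic experiments of Hieu & Ledent (2025) already draw $M=N^2$ tuples to imitate the all-tuples risk.

**Theorem 5.2 (cf. Appendix C).** *Suppose $\lambda\ge16$, and let $D=\lceil 8\Lambda/\ln\lambda\rceil$. For every labeling, a deterministic algorithm computes $\mathcal U_N(f)$ and its gradient within $\epsilon$ using*

$$
O\Big(N\binom{d+D}{D}+Nd\Lambda^5e^D\Big)
$$

*operations. It solves $\mathrm{EVAL}(c)$ in time $N^{1+O_c(\vartheta)}$, which is $N^{1+o(1)}$ whenever $\beta=o(\ln(k+1))$.*

### 5.2. Lower Bounds

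In the remaining theorems, $k=k(N)\le N/2$ and $\beta=\beta(N)$ are prescribed sequences, computable in linear time. The Orthogonal Vectors (OV) conjecture is stated in Appendix A.

**Theorem 5.3 (cf. Appendix D).** *Assume the OV conjecture and let $0<\delta<1$. The following hold even with two classes of equal size.*

1. *For every $\gamma>0$ there is a $c$ such that, if $\beta\ge\gamma\ln(k+1)$, then $\mathrm{EVAL}(c)$ cannot be solved in time $O(N^{2-\delta})$.*
2. *If $\gamma$ is large enough in terms of $\delta$, the same lower bound holds with $d\le c\ln N$ at the fixed accuracy $\epsilon=N^{-4}$.*

Since $\gamma$ may be arbitrarily small in part 1, the condition $\beta=o(\ln(k+1))$ cannot be relaxed. The next theorem needs no conjecture. It also shows that the exponent $\vartheta$ is intrinsic to the problem.

**Theorem 5.4 (cf. Appendix D).** *Consider two classes, with $N$ large and divisible by four.*

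1. *For every $\gamma>0$ there is a $c$ such that, if $\beta\ge\gamma\ln(k+1)$, then $\mathrm{EVAL}(c)$ requires $\Omega(N/\ln^3N)$ bits of communication.*
2. *If $\lambda\ge16$, then $N^{O_c(\vartheta)}$ bits suffice. If also $\beta\ge1$ and $c$ exceeds an absolute constant, then $N^{\vartheta/3}$ bits are necessary.*

### 5.3. The Hinge Loss

**Theorem 5.5 (cf. Appendix E).** *For $\ell(\mathbf v)=\max(0,1-\min_iv_i)$, the risk (1) can be computed exactly with $O(N^2(d+\ln N))$ operations. Under the OV conjecture, for every $0<\delta<1$ there is a $c$ such that $\mathrm{EVAL}(c)$ cannot be solved in time $O(N^{2-\delta})$, for any $2\le k\le N/2$ and $\beta\ge1/N$.*

## 6. Conclusion & Future Work

The number of tuples does not govern the cost of the all-tuples risk. For the logistic loss, the deciding quantity is $\ln(k+1)/\beta$, and increasing it makes the computation cheaper.

These results concern evaluating the risk and its gradient, and do not address non-convex optimization. The lower bounds require inverse-polynomial accuracy, so sampling remains appropriate for rough estimates. Theorem 5.2 is asymptotic, since $\vartheta$ decays slowly, and we report no experiments. The threshold in dimensions well above $\ln N$ remains open.

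## Impact Statement

This paper analyzes the cost of an existing training objective and introduces no data or deployed system.

---

# Supplementary Materials

## A. Useful Notations and Classic Results

The letter $K$ denotes any quantity bounded by $(N\Lambda)^{O(1)}$ with an absolute exponent. Taking $C_0$ large ensures $\Lambda\ge10$, $e^{-\Lambda}\le N^{-3}$, and $Ke^{-\Lambda/2}\le\epsilon$ for every $K$ below. We use three standard statements.

**Reverse-mode differentiation** (Griewank & Walther, 2008). If a straight-line program computes a scalar function with $L$ differentiable elementary operations, then its gradient can be computed with $O(L)$ operations.

**OV conjecture.** For every $\delta>0$ there is a $c'$ with the following property. No randomized $O(n^{2-\delta})$-time algorithm decides, given lists $X,Y$ of $n$ vectors in $\{0,1\}^m$ with $m\le c'\ln n$, whether some $x\in X$ and $y\in Y$ are orthogonal. This follows from the randomized Strong Exponential Time Hypothesis (Williams, 2005).

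**Set disjointness** (Kalyanasundaram & Schnitger, 1992). Two parties holding subsets of $[n]$ need $\Omega(n)$ bits of randomized communication to decide whether the subsets intersect.

## B. The Nearly Quadratic Algorithm

**Lemma B.1.** *Let $\tau_r=e^{r/\Lambda}$ and $I=\{r\in\mathbb Z:e^{-\beta-\Lambda}\le\tau_r\le2\Lambda e^\beta\}$. Then $|I|\le2\Lambda(\beta+\Lambda)$, and for all $Z\in[e^{-\beta},e^\beta]$,*

$$
\Big|\ln Z-\frac1\Lambda\sum_{r\in I}\big(e^{-\tau_r}-e^{-\tau_rZ}\big)\Big|\le4\beta e^{-\Lambda}.
$$

**Proof.** The bound on $|I|$ is immediate. The function $\psi(x)=\exp(x-e^x)$ has Fourier transform $\Gamma(1-i\xi)$. Moreover $|\Gamma(1-i\xi)|^2=\pi\xi/\sinh(\pi\xi)\le e^{-2|\xi|}$ for $|\xi|\ge2\pi$. By Poisson summation, for every real $y$,

$$
\Big|\frac1\Lambda\sum_{r\in\mathbb Z}\psi(r/\Lambda+y)-1\Big|\le2\sum_{l\ge1}e^{-2\pi l\Lambda}\le e^{-\Lambda}.
$$

Let $|y|\le\beta$. Since $\psi(x)\le e^x$, the indices below $I$ contribute at most $2e^{-\Lambda}$. Since $\psi$ decreases on $[0,\infty)$, the indices above $I$ contribute at most $\int_{\ln\Lambda}^\infty\psi=e^{-\Lambda}$. So the sum restricted to $I$ is within $4e^{-\Lambda}$ of $1$. Integrating over $y$ from $0$ to $\ln Z$ gives the claim. $\square$

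**Lemma B.2.** *Let $1\le k\le n$ and $p=k/n$, and let $T$ be a uniform $k$-subset of $[n]$. There are a set $\Omega$ of $O(\Lambda)$ roots of unity and weights with $\sum_{\omega}|c_\omega|\le n+1$ such that, for all $x\in[0,1]^n$,*

$$
\Big|\mathbb E\prod_{b\in T}x_b-\sum_{\omega\in\Omega}c_\omega\prod_{b=1}^n(1-p+p\omega x_b)\Big|\le3(n+1)e^{-\Lambda}.
$$

*Every $\omega\in\Omega$ satisfies $|1-p+p\omega|^2\ge1-20\Lambda/n$.*

**Proof.** Let $J\sim\mathrm{Bin}(n,p)$, $v=np(1-p)$ and $q=\lceil2\sqrt{v\Lambda}+2\Lambda\rceil$. Let $E_j\in[0,1]$ be the average of $\prod_b x_b$ over $j$-subsets. Then

$$
G(\omega):=\prod_{b=1}^n(1-p+p\omega x_b)=\sum_{j=0}^n\mathbb P(J=j)E_j\,\omega^j.
$$

The average of $\omega^{-k}G(\omega)$ over the $q$-th roots of unity retains the terms with $j\equiv k\pmod q$. It therefore differs from $\mathbb P(J=k)E_k$ by at most

$$
\mathbb P(|J-k|\ge q)\le2\exp\Big(-\frac{q^2}{2v+2q/3}\Big)\le2e^{-\Lambda},
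$$

by Bernstein's inequality.

Next, for $|\omega|=1$ we have $|1-p+p\omega|^2=1-p(1-p)|\omega-1|^2$. By convexity in $x_b$,

$$
|1-p+p\omega x_b|^2\le\max\{(1-p)^2,\ |1-p+p\omega|^2\}\le1-\tfrac14p(1-p)|\omega-1|^2.
$$

Hence $|G(\omega)|\le\exp(-v|\omega-1|^2/8)$.

Write $\omega=e^{2\pi il/q}$ with $-q/2<l\le q/2$, so that $4|l|/q\le|\omega-1|\le2\pi|l|/q$. Let $\Omega$ consist of the roots with $2vl^2\le\Lambda q^2$. The discarded roots have $|G(\omega)|\le e^{-\Lambda}$. The retained roots have $v|\omega-1|^2\le20\Lambda$, which gives the last assertion.

If $v\le\Lambda$, then $|\Omega|\le q=O(\Lambda)$. Otherwise $|\Omega|\le1+q\sqrt{2\Lambda/v}=O(\Lambda)$.

Finally, set $c_\omega=\omega^{-k}/(q\,\mathbb P(J=k))$. Since $k$ is a mode of $J$, we have $\mathbb P(J=k)\ge1/(n+1)$, and both stated bounds follow. $\square$

From now on we treat the scores $(s_{ab})_{b\ne a}$ as free variables in $[-\beta,\beta]^{N-1}$.

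**Lemma B.3.** *Suppose that, for every active $a$, a function $V_a$ satisfies $|V_a-U_a|\le Ke^{-\Lambda}$ and $|\partial^2V_a/\partial s_{ab}^2|\le K$ on this cube, for all $b$. Then $N^{-1}\sum_a\operatorname{Re}V_a$ and its gradient are within $\epsilon$ of $\mathcal U_N(f)$ and its gradient.*

**Proof.** The claim about the value is immediate. Note that $|\partial^2U_a/\partial s_{ab}^2|\le1$. Put $\eta=e^{-\Lambda/2}\le\beta$. From any point of the cube, a step of length $\eta$ in one of the two directions along coordinate $b$ stays in the cube. Taylor's formula gives

$$
|\partial(V_a-U_a)/\partial s_{ab}|\le2Ke^{-\Lambda}/\eta+(K+1)\eta.
$$

The gradient of each score with respect to the embeddings has norm at most $\sqrt{2\beta}$. By the chain rule, the total gradient error is at most $Ke^{-\Lambda/2}\le\epsilon$. $\square$

**Proof of Theorem 5.1.** Fix an active anchor $a$, and take $p,\Omega,c_\omega$ from Lemma B.2 with $n=|\mathcal N_a|$. The loss of a tuple equals $\ln(k+1)-s_{ab_0}+\ln Z$, where

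$$
Z=\frac{e^{s_{ab_0}}+\sum_{b\in T}e^{s_{ab}}}{k+1}\in[e^{-\beta},e^\beta].
$$

Define

$$
g_r(s)=\exp\Big(-\frac{\tau_re^s}{k+1}\Big),\qquad g_{r,\omega}(s)=1-p+p\omega g_r(s).
$$

Then $e^{-\tau_rZ}=g_r(s_{ab_0})\prod_{b\in T}g_r(s_{ab})$. Since $b_0$ and $T$ are independent, Lemmas B.1 and B.2 give $|V_a-U_a|\le Ke^{-\Lambda}$ for

$$
V_a=\ln(k+1)-\mathbb E\,s_{ab_0}+\frac1\Lambda\sum_{r\in I}\Big[e^{-\tau_r}-\big(\mathbb E\,g_r(s_{ab_0})\big)\sum_{\omega\in\Omega}c_\omega\prod_{b\in\mathcal N_a}g_{r,\omega}(s_{ab})\Big].\tag{2}
$$

On the real line, $g_r$, $g_{r,\omega}$ and their first two derivatives have modulus at most $1$. Each score enters only one factor of each term. Thus Lemma B.3 applies.

Computing all scores takes $O(N^2d)$ operations, and (2) takes $O(N|I||\Omega|)$ per anchor. The weights $c_\omega$ come from one table of log-factorials. Reverse-mode differentiation gives the gradient at the same order of cost. $\square$

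## C. The Almost Linear Algorithm

Let $\lambda\ge16$, and put

$$
R=\beta\sqrt\lambda=\frac{\ln(k+1)}{\sqrt\lambda},\qquad n_0=400\Lambda^2e^D.
$$

**Lemma C.1.** *For $r\in I$ and complex $|s|\le R$, we have $|g_r(s)|\le e^\Lambda$. If $n\ge n_0$, then for each $\omega\in\Omega$ we can write $g_{r,\omega}=\exp(\phi_{r,\omega})$, where $\phi_{r,\omega}$ is analytic and bounded by $5$ on this disc.*

**Proof.** Write $g_r(s)=e^{-w}$, so that $|w|\le2\Lambda e^{\beta+R}/(k+1)$. We prove the first assertion together with

$$
p\,|g_r(s)-1|\le1/4\qquad\text{whenever }n\ge n_0.\tag{3}
$$

*Case $R\le1$.* Here $\operatorname{Re}w\ge0$ and $\beta\le1/4$. Hence $|g_r|\le1$ and $|g_r-1|\le|w|\le7\Lambda/(k+1)$. This gives $p|g_r-1|\le7\Lambda/n$, and (3) follows.

*Case $R>1$.* Here $\ln(k+1)>\sqrt\lambda$ and $\beta+R\le\frac12\ln(k+1)$. Therefore

$$
|w|\le\frac{2\Lambda}{\sqrt{k+1}}\le2\Lambda e^{-\sqrt\lambda/2}\le\frac{\Lambda}{\ln\lambda}\le\min(\Lambda,D).
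$$

In particular $|g_r|\le e^\Lambda$. If $k+1\ge100\Lambda^2$, then $|g_r-1|\le e^{1/5}-1<1/4$. Otherwise $p|g_r-1|\le100\Lambda^2e^D/n$. Either way (3) holds.

For $n\ge n_0$, Lemma B.2 gives $1/2\le|1-p+p\omega|\le1$. By (3),

$$
g_{r,\omega}=(1-p+p\omega)(1+\xi),\qquad \xi=\frac{p\omega(g_r-1)}{1-p+p\omega},\qquad|\xi|\le\tfrac12.
$$

The sum of the principal logarithms of the two factors is analytic and has modulus at most $\pi+2\ln2<5$. $\square$

**Proof of Theorem 5.2.**

*Approximation.* Modify (2) as follows.

- In the average over positives, replace $g_r$ by its degree-$D$ Taylor polynomial at $0$.
- If $|\mathcal N_a|\ge n_0$, replace the product by $\exp\sum_{b\in\mathcal N_a}\phi^D_{r,\omega}(s_{ab})$, where $\phi_{r,\omega}^D$ is the degree-$D$ Taylor polynomial of $\phi_{r,\omega}$. Otherwise keep the product.

We have $2\beta/R=2/\sqrt\lambda\le\lambda^{-1/4}\le1/2$. By Lemma C.1 and Cauchy's estimates, each Taylor remainder on $|s|\le2\beta$ is at most

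$$
e^\Lambda\sum_{j>D}\lambda^{-j/4}\le e^\Lambda\lambda^{-D/4}\le e^{-\Lambda}.
$$

Its first two derivatives on $[-\beta,\beta]$ are then at most $2N^2e^{-\Lambda}\le1$, because $\beta\ge1/N$.

Consequently, each average over positives changes by at most $e^{-\Lambda}$, and each product is multiplied by $1+O(Ne^{-\Lambda})$. Each modified factor has its first two derivatives bounded by an absolute constant. Hence Lemma B.3 applies to the modified formula.

*Operation count.* For a set $A$ of points and a multi-index $\mu$, let $M_\mu(A)=\sum_{b\in A}\mathbf z_b^\mu$. The multinomial theorem gives

$$
\sum_{b\in A}s_{ab}^{\,j}=\sum_{|\mu|=j}\binom j\mu\,\mathbf z_a^\mu\,M_\mu(A).\tag{4}
$$

Compute the moments with $|\mu|\le D$ for each class and for the whole sample. Subtraction gives those of $\mathcal P_a$ and $\mathcal N_a$. By (4), all required power sums for all anchors cost $O(N\binom{d+D}{D})$ operations.

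Since $\beta\le\ln(k+1)\le\Lambda$, there are $O(\Lambda^3)$ pairs $(r,\omega)$. For each pair, the Taylor coefficients cost $O(D^2)=O(\Lambda^2)$ operations by the usual power-series recurrences. An anchor with fewer than $n_0$ negatives costs a further $O(n_0(d+\Lambda^3))$. This proves the count, and reverse-mode differentiation supplies the gradient.

*Finite precision.* Once the labels are fixed, both algorithms are straight-line programs. With sums and products arranged as balanced trees, their depth is polynomial in $\Lambda$ and $\ln d$. Exponentials are applied to arguments of real part at most $O(\beta+\Lambda)$. Divisors and arguments of logarithms have modulus at least $1/(N+1)$.

All intermediate values, and the local Lipschitz constants of all operations, are therefore at most $2^{\operatorname{poly}(\beta,\Lambda,\ln d)}$. So fixed-point arithmetic with $\operatorname{poly}(\beta,\Lambda,\ln d)$ bits suffices.

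*The exponent.* In $\mathrm{EVAL}(c)$ we have $D=\Theta_c(\ln N/\ln\lambda)$, since $\lambda\le N^2$. Thus

$$
\ln\binom{d+D}{D}\le D\ln\big(e(1+d/D)\big)=O_c(\vartheta\ln N).
$$

Likewise $e^D=N^{O_c(\vartheta)}$. Polylogarithmic factors are absorbed because $N^\vartheta\ge\sqrt{\ln N}$ for $16\le\lambda\le N^2$. $\square$

## D. Lower Bounds for the Logistic Loss

### D.1. The Reduction

**Lemma D.1.** *Let $0<u\le1$ and $0<\kappa\le1/2$, and let $j\ge1$ and $Q\ge4j$ be integers. Put $u_r=u(1-\kappa r/Q)$ for $0\le r<Q$. There are explicit real coefficients $c_r$ such that*

$$
\sum_r|c_r|\le j\Big(\frac2u\Big)^j\Big(\frac{17}\kappa\Big)^Q,\qquad
\sup_{0\le x\le1}\Big|x^j-\sum_rc_r\ln(1+u_rx)\Big|\le\Big(\frac{2u}3\Big)^{Q/4}.
$$

**Proof.** Define

$$
G(y)=\prod_r(1+u_ry)=\sum_lG_ly^l,\qquad P(y)=jy^{j-1}\sum_{l\le Q-j}G_ly^l.
$$

Since $\deg P<Q$, partial fractions give

$$
\frac{P(y)}{G(y)}=\sum_r\frac{c_ru_r}{1+u_ry},\qquad c_r=\frac{P(-1/u_r)}{u_r\prod_{r'\ne r}(1-u_{r'}/u_r)}.
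$$

As $u/2\le u_r\le u$, we have

$$
|P(-1/u_r)|\le ju_r^{1-j}3^Q,\qquad \prod_{r'\ne r}|1-u_{r'}/u_r|\ge(\kappa/Q)^{Q-1}\,r!\,(Q-1-r)!.
$$

The reciprocals of these lower bounds sum to $(2Q/\kappa)^{Q-1}/(Q-1)!\le(2e/\kappa)^Q$. Since $6e<17$, the coefficient bound follows.

For $y\in[0,1]$, let $J$ be a sum of independent Bernoulli variables with means $u_ry/(1+u_ry)\le u/(1+u)$. Then $\mathbb P(J=l)=G_ly^l/G(y)$, so

$$
jy^{j-1}-P(y)/G(y)=jy^{j-1}\,\mathbb P(J>Q-j).
$$

Apply Markov's inequality to $(3/u)^J$ and use $1+u\ge2\sqrt u$:

$$
\mathbb P(J>Q-j)\le\Big(\frac4{1+u}\Big)^Q\Big(\frac u3\Big)^{3Q/4}\le\Big(\frac{16u}{27}\Big)^{Q/4}\le\Big(\frac{2u}3\Big)^{Q/4}.
$$

Integrating from $0$ to $x$ completes the proof. $\square$

**Proposition D.2.** *Let $X,Y$ be lists of $N/4$ vectors in $\mathbb R^{d-1}$, each of squared norm at most $m$. Assume $x^\top y\in\{0,\dots,m\}$ for all $x\in X$ and $y\in Y$. Choose $\alpha>0$, $B\ge0$, $\kappa\in(0,1/2]$ and integers $j,Q$ with*

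$$
B+2\kappa\le\beta/5,\qquad j\ge2\alpha m^2/\beta,\qquad Q\ge4j.
$$

*Let $A=\prod_{t=1}^m\coth(\alpha t/2)$. Then $4(m+1)Q$ $\epsilon$-evaluations with two equal classes, together with the number $(\sum x)^\top(\sum y)$, determine the number of orthogonal pairs within*

$$
AN^2\Big[\big(\tfrac23e^{-B}\big)^{Q/4}+\epsilon\,j\,(2ke^B)^j(17/\kappa)^Q\Big].\tag{5}
$$

**Proof.** Let $H_t$ count the pairs with $x^\top y=t$. Take $0\le\sigma\le\beta/(2m)$ and $0\le\theta\le\beta/5$. The first class consists of

$$
\big(\sqrt\sigma\,x,\ \sqrt{\beta/2}\big)\ \text{ for }x\in X,\qquad\big(-\sqrt\sigma\,y,\ \sqrt{\beta/2}\big)\ \text{ for }y\in Y.
$$

The second class consists of $N/2$ copies of $\big(0,(1+2\theta/\beta)\sqrt{\beta/2}\big)$. All squared norms are at most $\beta$. Denote the resulting risk by $\mathcal U(X,Y)$, and put $u=e^{-\theta}/k$.

Anchors in the second class contribute an amount independent of $X$ and $Y$. For an anchor in the first class, every negative has score $\beta/2+\theta$. A positive with score $\beta/2+v$ therefore gives the loss $\ln(1+u^{-1}e^{-v})$.

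Write $0$ for a list of zero vectors. In the following combination, only anchor-positive pairs with one point from each list survive:

$$
\begin{aligned}
&\mathcal U(X,Y)-\mathcal U(X,0)-\mathcal U(0,Y)+\mathcal U(0,0)\\
&\qquad=\frac{2}{N(N/2-1)}\sum_{t=0}^mH_t\big[\ln(1+ue^{-\sigma t})+\sigma t-\ln(1+u)\big].
\end{aligned}
$$

Both $\sum_tH_t=N^2/16$ and $\sum_ttH_t=(\sum x)^\top(\sum y)$ are known. So four evaluations determine

$$
F(u,\sigma):=\sum_tH_t\ln(1+ue^{-\sigma t})
$$

within $N^2\epsilon$.

Now define coefficients $\pi_l$ by

$$
\sum_{l=0}^m\pi_lx^l=\prod_{t=1}^m\frac{x-e^{-\alpha t}}{1-e^{-\alpha t}}.
$$

They satisfy $\sum_l|\pi_l|=A$. The polynomial equals $1$ at $x=1$ and vanishes at $e^{-\alpha t}$ for $1\le t\le m$. With $\sigma_l=\alpha l/j\le\beta/(2m)$, this gives

$$
H_0=\sum_{l=0}^m\pi_l\sum_{t=0}^mH_t\,(e^{-\sigma_lt})^j.
$$

Apply Lemma D.1 with $u=e^{-B}/k$. Its nodes correspond to values $\theta\in[B,B+2\kappa]$, which are admissible. We estimate $H_0$ by $\sum_{l,r}\pi_lc_rF(u_r,\sigma_l)$. The approximation error and the evaluation error give the two terms of (5). $\square$

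In every application below, $m,Q=O(\ln N)$ and $\epsilon$ is inverse polynomial. Rounding coordinates toward zero to $O(\ln N)$ bits preserves the norm bound and changes the risk by at most $\epsilon$. For a randomized evaluator we take medians of $O(\ln N)$ runs. Thus, whenever (5) is $o(1)$, we recover $H_0$ exactly from $O(\ln^3N)$ runs and $N\operatorname{polylog}N$ further work.

### D.2. Proof of the Main Results

**Proof of Theorem 5.3.** Take $c'$ from the OV conjecture for $\delta/2$. Given lists of length $n$, set $N=4n$ and $d=m+1$, and choose

$$
\alpha=12/\ln N,\qquad j=\lceil24c'^2\ln N/\beta\rceil.
$$

Then

$$
\ln A\le\sum_{l\text{ odd}}\frac2l\sum_{t\ge1}e^{-l\alpha t}\le\sum_{l\text{ odd}}\frac2{l^2\alpha}=\frac{\pi^2}{4\alpha},
$$

so $A\le N^{1/4}$. The assumption on $\beta$ gives

$$
j\le1+\frac{24c'^2\ln N}{\gamma\ln(k+1)}.\tag{6}
$$

*Part 1.* Take $B=0$, $\kappa=\min(1/2,\beta/10)$ and $Q=4j+\lceil70\ln N\rceil$. The first term in the bracket of (5) is at most $N^{-7}$. By (6), we have $Q=O(\ln N)$ and $(2k)^j\le(k+1)^{2j}=N^{O(1)}$. Also $\kappa$ is bounded below in terms of $\gamma$.

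The coefficient of $\epsilon$ is therefore $N^{O(1)}$, with an exponent depending only on $c'$ and $\gamma$. So (5) is $o(1)$ for large $c$.

*Part 2.* Take $B=200$, $\kappa=1/2$ and $Q=4j+\lceil0.06\ln N\rceil$. These are admissible for large $\gamma$, and the first term in the bracket is at most $N^{-3}$. With $C_1=2e^{200}34^4$, the coefficient of $\epsilon$ in the bracket is at most $34j(C_1k)^jN^{0.22}$.

By (6), $(C_1k)^j\le C_1kN^{0.1}$ once $\gamma$ is large in terms of $c'$. The coefficient is then at most $N^{1.4}$ for large $N$. With $\epsilon=N^{-4}$, the error (5) is at most $N^{-0.75}+N^{-0.35}$.

In both cases, an $O(N^{2-\delta})$-time evaluator would solve OV in time $O(n^{2-\delta/2})$, contradicting the conjecture. $\square$

**Proof of Theorem 5.4.**

*Upper bound.* The machines exchange their class-wise moments $M_\mu$ for $|\mu|\le D$, which include the class sizes. If a class has fewer than $n_0$ points outside it, they also exchange those points. Each machine then evaluates the formula of Appendix C for its own anchors, and they add the results. This uses $N^{O_c(\vartheta)}$ bits.

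*Encoding disjointness.* Take a universe of $n'=\min\{N/4,\binom gw\}$ distinct $w$-subsets of $[g]$. The first party encodes each element $S$ of its input as $x=(\mathbf 1_S,\sqrt w)$. The second encodes each element $S'$ of its input as $y=(-\mathbf 1_{S'},\sqrt w)$. Both pad their lists to length $N/4$ with $(0,\sqrt w)$.

Then $x^\top y=w-|S\cap S'|$, and padding vectors give inner product $w$. So an orthogonal pair exists exactly when the two inputs intersect.

Proposition D.2 applies with $m=2w$ and $d=g+2$. Each party can form its own embeddings, and the first also holds the second class. Computing $(\sum x)^\top(\sum y)$ and combining the answers takes polylogarithmic communication. If (5) is $o(1)$, one evaluation thus requires $\Omega(n'/\ln^3N)-\operatorname{polylog}N$ bits.

*Part 1.* Take $w=\lceil\log_2N\rceil$ and $g=2w$, so that $n'=N/4$. Use the parameters from part 1 of the preceding proof with $c'=4$.

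*Lower bound in part 2.* Since $\beta\ge1$, we have $\lambda\le\ln N$. Take

$$
g=\lceil\ln N\rceil,\qquad w=\Big\lfloor\frac{\ln N}{\ln\lambda}\Big\rfloor,\qquad\alpha=\frac1{\lambda m},\qquad j=\Big\lceil\frac{2m}{\ln(k+1)}\Big\rceil,
$$

with $B=0$, $\kappa=1/10$ and $Q=4j+\lceil70\ln N\rceil$. These choices are admissible. Since $\coth(x/2)\le3/x$ on $(0,1]$,

$$
A\le\frac{(3\lambda m)^m}{m!}\le(3e\lambda)^m\le\lambda^{2m}\le N^4.
$$

The first term of (5) is therefore at most $1/N$. Moreover $(2k)^j\le(k+1)^2e^{4m}\le N^5$ and $Q=O(\ln N)$. So (5) is $o(1)$ once $c$ exceeds an absolute constant.

Finally, $\binom gw\ge(g/w)^w\ge(\ln\lambda)^w\ge N^{\vartheta/2}$, and hence $n'\ge N^{\vartheta/2}$. As $\vartheta\ln N\ge\ln N/\ln\ln N$, the polylogarithmic losses leave at least $N^{\vartheta/3}$ bits. $\square$

## E. The Hinge Loss

**Proof of Theorem 5.5.** For the algorithm, sort the $n$ negative scores of each anchor. The $r$-th smallest is the largest member of $T$ with probability $\binom{r-1}{k-1}/\binom nk$. Form suffix sums of these probabilities and of their products with the scores. The expected loss for each positive then takes one binary search.

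For hardness, let $N=2n$ and take OV lists with $|X|=n$ and $|Y|=n-1$, duplicating a vector if necessary. Put $\rho^2=1/(N(m+1))$.

- The first class consists of $\rho(x,1)$ for $x\in X$.
- The second consists of $\rho(-y,0)$ for $y\in Y$, and one extra point $\rho(0,-\theta)$ with $\theta\in\{0,1\}$.

All squared norms are at most $1/N$. The loss is therefore never clipped, and equals $1-s_{ab_0}+\max_{b\in T}s_{ab}$.

Only the scores between the extra point and the first class depend on $\theta$, and they equal $-\rho^2\theta$. Every other negative score of an anchor in the first class is either $0$ or at most $-\rho^2$. Hence

$$
\frac N{\rho^2}\big(\mathcal U_{\theta=0}-\mathcal U_{\theta=1}\big)=1+\sum_{x\in X}\mathbb P\big(T\text{ contains the extra point and no }y\perp x\big).
$$

If there is no orthogonal pair, the right side equals $1+k$. Otherwise it is smaller by at least $k(k-1)/(n(n-1))\ge2/n^2$. For $m=O(\ln N)$ and large $N$, two evaluations with $\epsilon=N^{-5}$ distinguish these cases and so solve OV. $\square$
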